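# Bound Propagation without a Depth Limit for Linear Inequalities and Their Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korovin and Voronkov proved termination of a bound propagation algorithm that limits the depth of propagation and never restarts. We change how inequalities are learned and obtain a sound and complete algorithm with no depth limit. On $m\ge n$ inequalities in $n$ variables, a derivation that keeps its lemmas learns at most $(2em/n)^n$ of them, whatever variables, values and restarts it chooses. A derivation without restarts needs to keep only $2n$ lemmas and has at most $(m+2)^{n(n+1)/2}$ conflicts. The algorithm extends to clauses built from $m$ inequalities. There, a derivation that keeps its lemmas has at most $2^n(m+1)^{\lfloor (n+1)^2/4\rfloor}$ conflicts, again with no fixed variable order. For each fixed $n$, all three exponents of $m$ are attained.

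## 1 Introduction

Several procedures for linear arithmetic search for a solution as a SAT solver does, by assigning values, meeting conflicts and learning from them. They include conflict resolution [11], GDPLL [15], natural domain SMT [6], the bound propagation algorithm BPA of Korovin and Voronkov [12], and MCSAT [7]. Such procedures leave many choices to heuristics, so a termination theorem for them has to cover *every* derivation. Other methods have good complexity bounds. Linear programming is polynomial [19], and by recent work of OpenAI strongly polynomial (see [13]), while FMplex [17] is a singly exponential form of Fourier-Motzkin elimination. These bounds do not apply to a search with freely chosen values, propagations and restarts.

The existing termination theorems restrict the search. BPA allows a dynamic variable order and stores linearly many inequalities, but it limits the depth of propagation by a constant, has no restarts, and does not propagate through learned inequalities. Its termination theorem gives no bound on the number of steps, and Cheung [5] showed that the algorithm can take exponential time. For MCSAT, termination assumes a finite basis of learnable atoms [7, 8]. In linear arithmetic the standard way to obtain one is to fix the variable order [16, Section 3.2]. The basis is then the Fourier-Motzkin closure of the input, which can be doubly exponential.

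We give a sound and complete algorithm, RBPA, in which propagation may have any finite depth and may use learned lemmas. The variable order is dynamic, the search may restart after any conflict, and lemmas not currently in use may be forgotten. As in propositional solving [18], a derivation can be infinite only if it both restarts and forgets infinitely often. The same holds for sets of clauses whose atoms are linear inequalities. Table 1 gives the bounds.

| input | rule not used | conflicts in any derivation | worst case for fixed $n$ |
|---|---|---|---|
| inequalities | Forget | $\le(2em/n)^n+1$, for $m\ge n$ | $\Theta(m^n)$ |
| inequalities or clauses | Restart | $\le(m+2)^{n(n+1)/2}$ | $\Theta(m^{n(n+1)/2})$ |
| clauses | Forget | $\le 2^n(m+1)^{\lfloor(n+1)^2/4\rfloor}$ | $\Theta(m^{\lfloor(n+1)^2/4\rfloor})$ |

**Table 1.** RBPA on inputs with $m$ distinct inequalities and $n$ variables

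For inequalities, the second row is the setting of [12], and $2n$ stored lemmas suffice. The first two lower bounds hold for every conflict analysis that uses only the input inequalities involved in the conflict. The third holds for every analysis that learns implied clauses, however expensive. No sharper analysis of BPA could give a singly exponential bound, since BPA has derivations of doubly exponential length.

The change to conflict analysis is small. We record each derived inequality as a combination of the input. Before learning it, we shrink the combination to one of minimal support without weakening its effect under the current assignment. The ingredients are classical. Minimal supports are the redundancy criterion of Chernikov, Kohler and Imbert for Fourier-Motzkin elimination (see [9, 10]), and the reason why Benders decomposition is finite [3]. The shrinking procedure follows the proof of Carathéodory's theorem [19]. Farkas combinations have also been decomposed to strengthen interpolants [4]. Our contribution is a calculus in which this operation replaces both the depth limit and the fixed order, also in the presence of disjunctions, together with its exact worst-case exponents.

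Section 2 fixes notation, and Section 3 shows how to reduce the collapsing inequalities of [12]. Sections 4 and 5 present the algorithm and examples. Section 6 proves it correct, Section 7 extends it to clauses, and Section 8 gives the lower bounds.

## 2 Preliminaries

Let $V$ be a set of $n\ge1$ variables. The input $\mathcal L$ consists of $m\ge1$ inequalities $p_1\ge0,\dots,p_m\ge0$, where the $p_i$ are affine functions. Coefficients and values are rational. A *literal* $l$ is $x$ or $-x$ for a variable $x$, and $\bar l$ is its negation. A *bound on $l$* is an inequality $l+c\ge0$. It is *stronger* than $l+c'\ge0$ if $c<c'$.

For $\nu\in\mathbb Q^m$ put $p_\nu=\sum_i\nu_ip_i$ and $\operatorname{supp}\nu=\{i:\nu_i\ne0\}$. A *combination* is a non-zero vector $\lambda\ge0$. It represents the consequence $p_\lambda\ge0$ of $\mathcal L$. We identify a combination with its positive multiples, and the inputs with the standard basis vectors. For a partial assignment $\sigma$, the *residual* $p\sigma$ is obtained by substituting the assigned values into $p$.

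DEFINITION 2.1 (*False, Unit*) A combination $\lambda$ is *false* under $\sigma$ if $p_\lambda\sigma$ is a negative constant. It is *unit on $l$* if, after scaling, $p_\lambda\sigma=l+c$. In that case $l+c\ge0$ is *its bound*. □

The next definition restates the bound-resulting resolution of [12] in terms of combinations.

DEFINITION 2.2 (*Propagation*) Let $p_\lambda\sigma=d_1l_1+\dots+d_rl_r+c$, with $r\ge0$, all $d_i>0$ and distinct variables. Let $R$ be $\{1,\dots,r\}$ with at most one element removed, and let $p_{\lambda_i}\sigma=\bar l_i+c_i$ for $i\in R$. An *inference* with *main premise* $\lambda$ and *side premises* $\lambda_i$ has the conclusion
$$\lambda+\sum_{i\in R}d_i\lambda_i,$$
which is required to be unit or false under $\sigma$.

Let $\Lambda$ be a set of combinations. A *propagation* from $\Lambda$ under $\sigma$ is a finite non-empty sequence of inferences. Each main premise is an input or a member of $\Lambda$, and a side premise may also be an earlier conclusion. The last conclusion is the *collapsing combination* of the propagation. □

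Our bounds are expressed through the numbers
$$B_s=\sum_{i=0}^{s}\binom mi,\qquad N=\sum_{s=1}^{n}\binom ms\binom n{s-1},\qquad M=\prod_{s=1}^{n}(B_s+1).$$
We have $B_s\le(m+1)^s$, and hence $M\le(m+2)^{n(n+1)/2}$. For $m\ge n$ we have $N\le2^nB_n\le(2em/n)^n$.

## 3 Reduced Collapsing Inequalities

Without a depth limit, learning collapsing combinations as they stand can go on forever, even though each propagation is finite.

EXAMPLE 3.1 Take the system
$$z\ge0,\qquad 2y-z-x\ge0,\qquad z-y\ge0,\qquad 9-z\ge0.\tag{1}$$
Assign $x$ a value above $9$. Starting from $z\ge0$ and passing $r$ times through the two middle inequalities gives $z-(1-2^{-r})x\ge0$. The last inequality then gives $9-(1-2^{-r})x\ge0$, which is false for large $r$. This lemma still permits a value of $x$ above $9$, so the process can be repeated indefinitely. □

We will learn only combinations of the following kind. Say that a vector $\nu$ *cancels* $Z\subseteq V$ if no variable of $Z$ occurs in $p_\nu$.

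DEFINITION 3.2 (*Circuit*) A combination $\lambda$ is a *$Z$-circuit* if it cancels $Z$, and every $\nu\in\mathbb Q^m$ that cancels $Z$ and satisfies $\operatorname{supp}\nu\subseteq\operatorname{supp}\lambda$ is a multiple of $\lambda$. It is a *proper circuit* if it is a $Z$-circuit for some $Z$ and $p_\lambda$ is not constant. □

Observe that a $Z$-circuit that cancels a larger set $Z'$ is also a $Z'$-circuit.

LEMMA 3.3

1. For each $Z$ there are fewer than $B_{|Z|+1}$ $Z$-circuits.
2. There are at most $N$ proper circuits.
3. Suppose the coefficients and constants of $\mathcal L$ are integers of absolute value at most $H\ge1$. Then every circuit $\lambda$ can be scaled so that all numbers in $\lambda$ and $p_\lambda$ are integers of absolute value at most $(n+1)!\,H^{n+1}$.

*Proof* Let $\lambda$ be a $Z$-circuit with support $T$ of size $s$. Let $A_{T,Z}$ be the matrix of coefficients of the variables of $Z$ in the $p_i$ with $i\in T$. Its left kernel is spanned by $\lambda$, so its rank is $s-1$. Hence $1\le s\le|Z|+1$, and $T$ and $Z$ determine $\lambda$. This proves part 1.

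Choose $Z_0\subseteq Z$ indexing $s-1$ independent columns. The left kernel of $A_{T,Z_0}$ is again spanned by $\lambda$, so the pair $(T,Z_0)$ determines $\lambda$. If $\lambda$ is proper then $Z\ne V$, so $s\le n$. Counting these pairs gives part 2.

By Cramer's rule, the non-zero entries of $\lambda$ can be taken to be the maximal minors of $A_{T,Z_0}$, up to sign. By Laplace expansion, each number in $p_\lambda$ is then, up to sign, a determinant of order $s\le n+1$ with entries from $\mathcal L$. This proves part 3. □

THEOREM 3.4 (*Reduction*) Let $\lambda$ be false or unit under $\sigma$, and let $Y$ be the set of unassigned variables. In $O(mn^3)$ arithmetic operations one can find a combination $\mu$ with $\operatorname{supp}\mu\subseteq\operatorname{supp}\lambda$ such that either

1. $\mu$ is false under $\sigma$ and is a $Y$-circuit, or
2. $\lambda$ and $\mu$ are unit on the same literal $\pm y$, the bound of $\mu$ is at least as strong as that of $\lambda$, and $\mu$ is a $(Y\setminus\{y\})$-circuit.

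*Proof* Put $r_i=p_i\sigma$. All vectors $\nu$ below have their support inside that of the current $\lambda$. If $\nu$ has a negative entry, *moving along $\nu$* replaces $\lambda$ by $\lambda+t\nu$, for the largest $t>0$ that keeps it non-negative. This shrinks the support.

*The false case.* While the $r_i$ with $i\in\operatorname{supp}\lambda$ are linearly dependent, choose $\nu\ne0$ with $\sum\nu_ir_i=0$. Change its sign if necessary so that it has a negative entry, and move along it. The residual of $\lambda$ remains the same negative constant.

When the loop stops, these $r_i$ are independent. If $\nu$ cancels $Y$, then $\sum\nu_ir_i$ is a constant, and so a multiple of $\sum\lambda_ir_i$. By independence, $\nu$ is a multiple of $\lambda$. Thus alternative 1 holds.

*The unit case.* While the linear parts of the $r_i$ with $i\in\operatorname{supp}\lambda$ are dependent, choose $\nu\ne0$ such that $\sum\nu_ir_i$ is a constant $\gamma$. Choose its sign so that either $\gamma<0$, or $\gamma=0$ and $\nu$ has a negative entry. If $\nu\ge0$, then $\nu$ is a false combination, and we finish by applying the false case to it. Otherwise move along $\nu$. This preserves the linear part of the residual of $\lambda$ and does not increase its constant.

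If the loop stops with independent linear parts, let $\nu$ cancel $Y\setminus\{y\}$. The linear part of $\sum\nu_ir_i$ is a multiple of $y$, and so of the linear part of $\sum\lambda_ir_i$. Hence $\nu$ is a multiple of $\lambda$, and alternative 2 holds.

There are $O(m)$ rounds in total. Each needs Gaussian elimination on at most $n+2$ of the $r_i$, because any $n+2$ of them are dependent. □

Any $\mu$ with these properties is called a *reduct* of $\lambda$.

Call two assignments with the same domain $X$ *similar* if the same $(V\setminus X)$-circuits are false under both.

LEMMA 3.5 Fix the values of all but $k$ variables of $X$. The assignments to $X$ that extend these values form at most $(B_{n-|X|+1})^k$ similarity classes.

*Proof* The $(V\setminus X)$-circuits give $E<B_{n-|X|+1}$ affine functions of $k$ variables. Pick one point from each class. Add to every function an $\varepsilon>0$ so small that its negative values at these points remain negative. The points then lie in distinct open regions of an arrangement of at most $E$ hyperplanes in dimension $k$. Such an arrangement has at most $\sum_{i\le k}\binom Ei\le(E+1)^k$ regions [14, Section 6.1]. □

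## 4 Reducing Bound Propagation Algorithm

A *state* of RBPA is either one of the *final* states $\top,\bot$, or a pair $S\parallel\Lambda$. Here $\Lambda$ is a finite set of combinations, called *lemmas*. The *stack* $S$ is a sequence of *decisions* $x_1^{c_1}\dots x_k^{c_k}$, possibly followed by one *open entry* $x_{k+1}^{?}$. The variables on the stack are distinct. An open entry marks a variable whose value has been withdrawn.

The decisions define a partial assignment $\sigma_S$. We write $S_{<j}$ for the first $j-1$ entries of $S$. A *derivation* starts with $S$ and $\Lambda$ empty, applies the rules below, and preserves two invariants.

**Invariant 1.** No lemma is false under $\sigma_S$.

**Invariant 2.** Every lemma is a proper circuit.

The *current bound* on $l$ is the strongest bound of a lemma that is unit on $l$ under $\sigma_S$, if there is such a lemma. A value $c$ is *admissible* for an unassigned variable $x$ over $S$ if no lemma is false under $\sigma_S\cup\{x\mapsto c\}$. By Invariant 1, this means that $c$ satisfies the current bounds on $x$ and $-x$.

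For the $j$-th entry of the stack, open or not, let $A_j$ be the set of values admissible for $x_j$ over $S_{<j}$. Finally, $\mu$ is *obtainable* if it is a reduct of the collapsing combination of some propagation from $\Lambda$ under $\sigma_S$.

**Decide (D):**
$$S\parallel\Lambda\ \Rightarrow\ S\,x^c\parallel\Lambda\qquad\text{and}\qquad S\,x^?\parallel\Lambda\ \Rightarrow\ S\,x^c\parallel\Lambda,\quad\text{where}$$

1. $S$ has no open entry and does not contain $x$,
2. $c$ is admissible for $x$ over $S$.

**Propagate (P):**
$$S\parallel\Lambda\ \Rightarrow\ S\parallel\Lambda\cup\{\mu\},\quad\text{where}$$

1. $\mu$ is obtainable and unit on a literal $l$,
2. its bound is stronger than the current bound on $l$, or there is no such bound.

**Conflict (C):**
$$S\parallel\Lambda\ \Rightarrow\ S_{<j}\,x_j^?\parallel\Lambda\cup\{\mu\},\quad\text{where}$$

1. $\mu$ is obtainable and false under $\sigma_S$,
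2. $x_j$ is the last variable of $S$ that occurs in $p_\mu$.

We call $j$ the *level* of the conflict. If no variable occurs in $p_\mu$, the rule yields $\bot$ instead.

**Restart (R):**
$$S\,S'\parallel\Lambda\ \Rightarrow\ S\parallel\Lambda,\quad\text{where}$$

1. $S'$ is not empty,
2. there has been a conflict since the previous Restart, or since the beginning if this is the first.

**Forget (F):**
$$S\parallel\Lambda\ \Rightarrow\ S\parallel\Lambda\setminus\{\mu\},\quad\text{where}$$

1. $\mu\in\Lambda$,
2. removing $\mu$ changes no current bound and no set $A_j$.

**Solved ($\top$):**
$$S\parallel\Lambda\ \Rightarrow\ \top,\quad\text{where $\sigma_S$ assigns all variables and satisfies the input.}$$

Without Restart, the choice of variables is as free as in BPA: any variable may be decided next, except that after a conflict the reopened variable comes first. Restart lifts this exception too, since it may remove just the open entry.

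In every state, Forget can reduce $\Lambda$ to at most $2n$ lemmas. For each assigned $x_j$, keep at most two lemmas that define the interval $A_j$. For each unassigned variable, keep at most two that give its current bounds. All other lemmas can be removed one at a time. By Lemma 3.3, on integer input each stored coefficient needs only $O(n\log(2nH))$ bits, whatever values have been decided.

## 5 Examples

Run RBPA on system (1), first deciding $x=10$. One pass through the two middle inequalities gives $\lambda=(1,1,2,0)$, with $p_\lambda=2z-x$ and the bound $z\ge5$. The linear parts of the three residuals are dependent, since $\nu=(-1,1,2,0)$ has $p_\nu\sigma=-10$. Moving along $\nu$ gives the reduct $\mu=(0,1,2,0)$, with $p_\mu=z-x$. Its bound $z\ge10$ is the limit that the unreduced propagation never reaches.

An inference from $9-z\ge0$ and $\mu$ now gives the false circuit $\mu'=(0,1,2,1)$, with $p_{\mu'}=9-x$. The whole derivation is
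$$\parallel\emptyset\ \Rightarrow_D\ x^{10}\parallel\emptyset\ \Rightarrow_P\ x^{10}\parallel\{\mu\}\ \Rightarrow_C\ x^?\parallel\{\mu,\mu'\}\ \Rightarrow_D^3\ x^9z^9y^9\parallel\{\mu,\mu'\}\ \Rightarrow\ \top.$$

With restarts, omitting reduction destroys termination even if every propagation is a single inference and nothing is forgotten. Take the seven inequalities $x_i-x_{i+1}\ge1$, with indices modulo $7$. Suppose that $x_i-x_{i+2^r}\ge2^r$ is available for every $i$. From the empty stack, decide $x_i=2^{r+1}-1$ and $x_{i+2^{r+1}}=0$.

No power of $2$ is the negative of another modulo $7$. So all earlier lemmas on these two variables have the same orientation, and the decisions satisfy them. One inference upon $x_{i+2^r}$ gives the false inequality $x_i-x_{i+2^{r+1}}\ge2^{r+1}$. Learn it and restart. Doing this for every $i$, and then increasing $r$, gives an infinite derivation.

## 6 Correctness of RBPA

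LEMMA 6.1 Every reachable non-final state satisfies Invariants 1 and 2. A lemma added by Propagate or Conflict is not already in $\Lambda$.

*Proof* Decide preserves Invariant 1 by admissibility. Withdrawing decisions or removing lemmas cannot make a lemma false. A lemma added by Propagate or Conflict contains a variable that is unassigned in the new state, so it is neither false there nor constant. It is a circuit by Theorem 3.4.

Propagate adds a lemma whose bound is stronger than that of every old lemma on the same literal. Conflict adds one that was false before the step. In both cases the lemma is new. □

A *segment* of a derivation is a sequence of consecutive steps.

THEOREM 6.2 (*Termination*) In every RBPA derivation:

1. a segment without Forget adds at most $N$ lemmas, and so has at most $N+1$ conflicts;
2. a segment without Restart has at most $M$ conflicts;
3. a segment in which the stack does not change has at most $N$ Propagate steps.

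A derivation without Forget has $O(nN)$ steps, and one without Restart has $O(nMN)$ steps. An infinite derivation applies both Forget and Restart infinitely often. □

Appendix A contains the proof. By part 2, RBPA also terminates when it keeps only $2n$ lemmas and restarts on any schedule whose intervals, counted in conflicts, are unbounded.

THEOREM 6.3 (*Soundness*) If a derivation reaches $\top$, then $\mathcal L$ is satisfiable. If it reaches $\bot$, then $\mathcal L$ is unsatisfiable.

*Proof* The first claim is the condition of Solved. In the second case, a non-negative combination of the $p_i$ is a negative constant. □

THEOREM 6.4 (*Completeness*) In every reachable non-final state, one of Decide, Conflict and Solved applies.

*Proof* Suppose that some variable is unassigned. Let $x$ be the open variable if there is one, and any unassigned variable otherwise. If $x$ has an admissible value, Decide applies. If not, the current bounds on $x$ and $-x$ are contradictory. The two lemmas that give them form an inference with a false conclusion. Its reduct is false, so Conflict applies.

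If all variables are assigned, then either Solved applies or some input is false. A false input is the conclusion of an inference without side premises, so Conflict applies. □

The limit of an infinite bound propagation can be computed by solving an auxiliary linear program [2]. With reduction, propagation itself reaches or passes this limit.

COROLLARY 6.5 In a reachable non-final state, apply Propagate to single inferences for as long as possible. This takes at most $N$ steps. Afterwards, either Conflict applies to a single inference, or every propagation of any length ends in a unit combination whose bound is implied by a current bound.

*Proof* The first claim is Theorem 6.2(3). Suppose that neither rule applies to a single inference. By Theorem 3.4, the assertion then holds for propagations of length one, and in particular for unit inputs.

Proceed by induction on the length. Each side premise of the last inference can be replaced by a lemma whose bound is at least as strong. This gives a single inference whose residual has the same linear part and no larger constant. The assertion holds for this inference, and hence for the original one. □

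## 7 Clauses

Now let the input be a finite set of disjunctions of the inequalities $p_1\ge0,\dots,p_m\ge0$. A *clause* is a finite set of combinations, read as a disjunction. A reduct of $\lambda$ need not follow from $p_\lambda\ge0$, so reducing the members of an implied clause could be unsound. We therefore maintain a stronger property than being implied.

DEFINITION 7.1 (*Justified Clause*) A total assignment *supports* $\lambda$ if it satisfies $p_i\ge0$ for every $i\in\operatorname{supp}\lambda$. A clause is *justified* if every solution of the input supports one of its members. □

A clause is *false* under $\sigma$ if all its members are false. It is *unit on $l$* if every member is false or unit on $l$, and at least one is unit. *Its bound* is then the weakest bound of a unit member.

An inference now has a clause $C$ as its main premise. For each $\lambda\in C$, choose $R$ as in Definition 2.2, and for each $i\in R$ choose a side premise $C_{\lambda,i}$ that is unit on $\bar l_i$. The conclusion consists of

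- the false members of all side premises, and
- all sums $\lambda+\sum_{i\in R}d_i\lambda_i$, where $\lambda\in C$ and each $\lambda_i$ is a unit member of $C_{\lambda,i}$, scaled as in Definition 2.2.

The conclusion is again required to be unit or false. This way of resolving clauses follows the shadow rule of GDPLL [15].

A *reduct* of a clause replaces each member by a reduct. The reduct of a false clause is false. The reduct of a unit clause is either false, or unit with a bound at least as strong.

With these definitions the rules of Section 4 apply unchanged, with clauses as lemmas. In Conflict, $x_j$ is the last variable that occurs in some member. Invariant 1 holds by the same proof as before, and all members of lemmas are circuits. The sets $A_j$ need no longer be intervals, and we do not claim the bound of $2n$ stored lemmas.

THEOREM 7.2 On clauses, Theorems 6.3 and 6.4 and parts 2 and 3 of Theorem 6.2 remain true. A segment without Forget has at most
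$$K=\sum_{k=0}^n\binom nk(B_{n-k+1})^k\ \le\ 2^n(m+1)^{\lfloor(n+1)^2/4\rfloor}$$
conflicts. A derivation without Forget has $O(nKN)$ steps, and one without Restart has $O(nMN)$ steps. An infinite derivation applies both rules infinitely often.

*Proof* *Termination.* The arguments of Appendix A for parts 2 and 3, and for the number of steps, apply to clauses as written. It remains to count the conflicts in a segment without Forget.

Consider a conflict under an assignment $\sigma$ with domain $X$. The learned clause consists of $(V\setminus X)$-circuits that are false under $\sigma$. So it is false under every assignment similar to $\sigma$. By Invariant 1, no such assignment occurs later in the segment. Lemma 3.5 therefore allows at most $(B_{n-k+1})^k$ conflicts for each $X$ of size $k$. Summing gives $K$, and the estimate follows from $k(n-k+1)\le\lfloor(n+1)^2/4\rfloor$.

*Soundness.* Input clauses are justified. Take an inference with justified premises, and a solution $\tau$ of the input. Then $\tau$ supports some $\lambda\in C$ and some member $\lambda_i$ of each $C_{\lambda,i}$. If one of these $\lambda_i$ is a false member, it belongs to the conclusion. Otherwise $\lambda+\sum d_i\lambda_i$ belongs to the conclusion, and $\tau$ supports it. So the conclusion is justified.

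Reduction only shrinks supports, so it also preserves justification. An assignment that supports $\lambda$ satisfies $p_\lambda\ge0$. Hence, if all members of a justified clause are negative constants, the input has no solution.

*Completeness.* If all variables are assigned, argue as in Theorem 6.4. Otherwise choose $x$ as there, and suppose that it has no admissible value.

If a lemma becomes false for some value of $x$, each of its members is false, unit on $x$, or unit on $-x$. The lemma excludes an open interval $(u,v)$. Here $u$ is the largest upper bound on $x$ among its members, or $-\infty$, and $v$ is the smallest lower bound, or $+\infty$. These finitely many intervals cover the line, and by Invariant 1 none is the whole line. So one of them is $(-\infty,v)$ with $v$ finite, and its lemma is unit on $x$.

Suppose we have a clause $C'$ that is unit on $x$ with bound $x\ge v$. Choose a lemma whose interval $(u',v')$ contains $v$. Use it as a main premise, resolving its members that are unit on $-x$ with $C'$ and leaving its other members unchanged. All sums obtained by resolving are false, because $u'<v$. So the conclusion is false if $v'=+\infty$, and otherwise it is unit on $x$ with bound $x\ge v'$.

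Since $v'>v$ and there are finitely many lemmas, repeating this step reaches a false clause. Thus Conflict applies. □

## 8 Lower Bounds

A *variant* of RBPA replaces reduction in Conflict by an arbitrary procedure. Given a propagation with a false conclusion, the procedure returns an inequality that follows from the input and is false under the current decisions. On clause inputs it returns a clause of inequalities with the same two properties. Inferences then act on the inequalities themselves.

A variant is *local* if, whenever a propagation uses no lemmas, the result follows from the inputs that this propagation uses. RBPA is local, and so is learning the collapsing inequality itself.

THEOREM 8.1 Let $n,q\ge1$.

1. There is a system of $nq$ inequalities in $n$ variables on which every local variant has a derivation without Forget with $q^n$ conflicts. On the same system it has a derivation without Restart with at least $q^{n(n+1)/2}$ conflicts.
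2. There is a set of clauses over $2nq$ inequalities in $n$ variables on which every variant has a derivation without Forget with at least $q^{\lfloor(n+1)^2/4\rfloor}$ conflicts.
3. For fixed $n\ge2$, there are systems of at most $m$ inequalities in $n$ variables on which every variant has a derivation without Forget with $\Omega(m^{\lfloor n/2\rfloor})$ conflicts. □

The constructions are in Appendix B. Parts 1 and 2 complete Table 1. For $m=nq$, part 1 also shows that $N$ is optimal among local variants up to the factor $(2e)^n$. By part 3, even calling a linear programming solver at each conflict cannot make all derivations polynomial in $m$ and $n$.

For comparison, the following is proved in Appendix C.

PROPOSITION 8.2 For $n,q\ge2$ there is a system of $2q(n-1)$ inequalities in $n$ variables, with integer data of absolute value at most $q$, on which BPA has a derivation with at least $q^{2^{n-1}}$ conflicts. This holds for every depth limit $D\ge0$. □

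## 9 Conclusions

Reducing learned inequalities to circuits makes the depth limit of BPA unnecessary. It also permits restarts with a changing variable order, for inequalities and for clauses. Derivations that avoid either forgetting or restarting have singly exponential length, and for each fixed $n$ we have determined the exponent of their worst-case number of conflicts. These results concern the worst choice of heuristics, and we have not measured practical performance. For clauses we bound the number of steps, and have no polynomial bound on the size of a lemma.

## A Proof of Theorem 6.2

*Part 1.* By Lemma 6.1, each added lemma is a proper circuit not yet in $\Lambda$. Nothing is removed, so Lemma 3.3 allows at most $N$ additions. Only a conflict that yields $\bot$ adds no lemma.

In the rest of this appendix we regard a single combination as a clause with one member, so that the arguments also cover Section 7.

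*Part 2.* Fix $j$, and consider a segment with no Restart and no conflict of level below $j$. We claim that it has at most $B_{n-j+1}$ conflicts of level $j$.

From the first such conflict onwards, the prefix $S_{<j}$ and the variable $x_j$ stay fixed. The set $A_j$ never grows, because adding a lemma can only shrink it and Forget preserves it. Put $X=\{x_1,\dots,x_j\}$. By Lemma 3.5 with $k=1$, the values of $x_j$ form at most $B_{n-j+1}$ similarity classes.

Just before a conflict of level $j$, the value of $x_j$ lies in $A_j$, by Invariant 1. Each member of the learned lemma is false and is a $Y$-circuit, where $Y\subseteq V\setminus X$ is the set of unassigned variables. It cancels all of $V\setminus X$, so it is a $(V\setminus X)$-circuit. The new lemma therefore excludes the whole class of this value from $A_j$. Each class is thus responsible for at most one conflict, which proves the claim.

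Now take any segment without Restart. At each moment, let $e_j$ be the number of its conflicts of level $j$ since the last one of smaller level, or since its beginning if there was none. By the claim, $0\le e_j\le B_{n-j+1}$, so the vector $(e_1,\dots,e_n)$ takes at most $M$ values. Every conflict that does not yield $\bot$ increases this vector lexicographically. There are at most $M-1$ such conflicts, and at most one other.

*Part 3.* While the stack is fixed, no current bound is weakened, and each Propagate step strengthens or creates one. So these steps produce pairwise different bounds. Each is the bound of a proper circuit under the same assignment, and there are at most $N$ proper circuits.

*The number of steps.* A derivation with $C$ conflicts has at most $C$ restarts. Only these two rules withdraw decisions, so there are at most $n(2C+1)$ Decide steps. The stack therefore changes $O(n(C+1))$ times, and by part 3 there are $O(nN(C+1))$ Propagate steps. There are no more Forget steps than added lemmas. Hence the derivation has $O(nN(C+1))$ steps.

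Without Restart we have $C\le M$. Without Forget, on a system of inequalities, part 1 bounds Propagate and Conflict together by $N+1$, which gives $O(nN)$ steps.

Finally, an infinite derivation has infinitely many conflicts. By the bounds on conflicts, none of its tails can avoid Forget, and none can avoid Restart. □

## B Proof of Theorem 8.1

*Part 1.* Take the inequalities
$$x_1+\dots+x_n\ge a,\qquad -x_i\ge a\,q^{\,n-i+1}\qquad(2\le i\le n,\quad a=0,\dots,q-1).$$
Let $1\le j\le n$, and let $t$ be an integer with $0\le t<q^{n-j+1}$. The base-$q$ digits of $t$ select one inequality of the first kind and one bound on each of $x_{j+1},\dots,x_n$, whose sum is
$$x_1+\dots+x_j\ge t.\tag{2}$$
Moreover, (2) is exactly the projection of the selected inequalities to $x_1,\dots,x_j$.

Suppose that precisely $x_1,\dots,x_j$ are assigned, with sum $t-1$. Then (2) is the false conclusion of a single inference from inputs. A local variant must learn $x_1+\dots+x_j\ge t'$ for some $t'$ with $t-1<t'\le t$. This is a conflict of level $j$.

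We define a procedure $\mathrm{Run}(j)$. It starts with a stack of decisions on $x_1,\dots,x_{j-1}$, and with lemmas in those variables only. For $t=0,\dots,q^{n-j+1}-1$ in turn, it does the following.

1. Decide $x_j$ so that $x_1+\dots+x_j=t-1$. The lemmas from earlier rounds admit this value.
2. If $j<n$, call $\mathrm{Run}(j+1)$. This returns with $x_{j+1}$ open and the first $j$ decisions intact.
3. Apply Conflict to (2), which reopens $x_j$.
4. If $j<n$, forget all lemmas that contain $x_{j+1}$.

Step 4 is allowed. These lemmas contain the two unassigned variables $x_j$ and $x_{j+1}$, so they affect no current bound and no set $A_i$.

$\mathrm{Run}(1)$ uses no Restart and has at least $\prod_jq^{n-j+1}=q^{n(n+1)/2}$ conflicts. With steps 2 and 4 omitted, it uses no Forget and has $q^n$ conflicts.

*A common argument for parts 2 and 3.* Take a satisfiable input, and let $P$ be the projection of its solution set to $x_1,\dots,x_k$. Suppose that defining $P$ as a conjunction requires at least $h$ clauses (in part 2) or $h$ inequalities (in part 3). We show that every variant has a derivation without Forget with at least $h$ conflicts.

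Call a lemma *low* if it contains only variables among $x_1,\dots,x_k$. Low lemmas hold on $P$. So while there are fewer than $h$ of them, some point $w\notin P$ satisfies them all. Starting from the empty stack, decide $x_1,\dots,x_k$ according to $w$. These values are admissible.

Continue with Decide and Conflict until a conflict of level at most $k$ occurs. One of these two rules always applies. Indeed, Solved is excluded by $w\notin P$, and the completeness proofs use only Invariant 1 to construct a false conclusion. The state $\bot$ is unreachable because the input is satisfiable.

If no conflict of level at most $k$ ever occurs, we get infinitely many conflicts. Otherwise exactly one low lemma has been added, and we restart and repeat. There are at least $h$ such rounds.

*Part 2.* For an affine function $f$, let $\Delta(f)$ be the conjunction of $f\ge0$, $f\le q-1$ and the clauses $f\le a\,\lor\,f\ge a+1$ for $a=0,\dots,q-2$. It uses $2q$ inequalities and says that $f\in\{0,\dots,q-1\}$.

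Put $k=\lfloor(n+1)/2\rfloor$ and take the formula
$$\bigwedge_{j=1}^{n-k}\Delta(y_j)\ \land\ \bigvee_{i=1}^{k}\Delta\Bigl(x_i-\sum_{j=1}^{n-k}q^jy_j\Bigr).$$
Distributing the disjunction turns it into a set of clauses over the same $2nq$ inequalities.

Let $Q=q^{n-k+1}$. The projection $P$ consists of the points with some coordinate in $\{0,\dots,Q-1\}$. The $Q^k$ points of $\{\tfrac12,\tfrac32,\dots,Q-\tfrac12\}^k$ lie outside $P$, and the line segment between any two of them meets $P$. The set on which a clause is false is convex. So a clause that holds on $P$ excludes at most one of these points, and we may take $h=Q^k=q^{\lfloor(n+1)^2/4\rfloor}$.

*Part 3.* Amenta and Ziegler [1] proved that, for fixed $n$, there are $n$-dimensional polytopes with at most $m$ facets and a two-dimensional projection with $\Omega(m^{\lfloor n/2\rfloor})$ vertices. Choose coordinates so that this is the projection to $x_1,x_2$. A sufficiently small perturbation makes the data rational without decreasing the number of vertices of the projection. A polygon with $h$ vertices needs $h$ inequalities, so the common argument applies with $k=2$. □

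## C Proof of Proposition 8.2

Rule names in this appendix are those of [12]. Take the system
$$qx_i-x_n\ge a,\qquad qx_n-x_i\ge a\qquad(1\le i<n,\quad a=0,\dots,q-1).$$
Put $Q_k=q^{2^{n-k}}$. Let $\mathcal F_k$ consist of the inequalities $Q_kx_u-x_v\ge t$ with $\max(u,v)=k$ and $t\in\{0,\dots,Q_k-1\}$, where $u\ne v$ is required if $k=n$. Thus $\mathcal F_n$ is the input, and every member of $\mathcal F_k$ contains $x_k$.

*Claim.* Consider a BPA state with no conflicting bound, whose stack consists of decision pairs on $x_1,\dots,x_k$ in this order. If their values violate $I\in\mathcal F_k$, then BPA can reach a state with the same stack and with $I$ as its conflicting collapsing inequality.

We use downward induction on $k$. For $k=n$, apply (CB) to $I$.

For $k<n$, write $t=Q_{k+1}t_1+t_0$ with $0\le t_0,t_1<Q_{k+1}$. Then $I$ is the resolvent upon $x_{k+1}$ of two members of $\mathcal F_{k+1}$:
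$$U:\ Q_{k+1}x_u-x_{k+1}\ge t_1,\qquad L:\ Q_{k+1}x_{k+1}-x_v\ge t_0.$$
Under the decisions they read $x_{k+1}\le\alpha$ and $x_{k+1}\ge\beta$, and $\alpha<\beta$ because $I$ is violated.

Decide $x_{k+1}=\alpha$. This decision has an empty bounding collapsing interval and violates $L$. By induction, we can make $L$ the conflicting inequality. Apply (LBBV), which records $L$, and choose the new value $\beta$. This value violates $U$, so by induction we can make $U$ the conflicting inequality. Now (UBBC) removes the decision on $x_{k+1}$ and produces the resolvent $I$. This proves the claim.

The family $\mathcal F_1$ consists of the bounds $(Q_1-1)x_1\ge t$. Decide $x_1=-1$. For $t=0,\dots,Q_1-1$ in turn, apply the claim to this bound, and then use (LBBV) to set $x_1=t/(Q_1-1)$. Each of these $Q_1=q^{2^{n-1}}$ rounds applies (CB) at least once. The rule (BP) is never used, so the depth limit plays no role. □
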